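# The VC Dimension of Rotational Priors on Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotational prior confines the normal of a separating hyperplane to a cone around a given orientation. Epshteyn and DeJong showed that on $\mathbb{R}^n$ such a prior leaves the VC dimension at $n$, however narrow the cone. We determine how far this can be improved when the inputs lie in $\{0,1\}^n$, as they do in both of their experiments. Let $\beta$ be the sine of the cone's half-angle. For fixed $\varepsilon>0$ and all $\beta\ge 2^{-(1-\varepsilon)n}$, the smallest VC dimension over all orientations is $n-\max\{0,\log_2\frac{1}{\beta\sqrt n}\}$, up to an additive constant depending only on $\varepsilon$. For $\beta\ge 12/\sqrt n$ it is exactly $n$. The lower bound shows that every direction is close to the normal of a hyperplane through many affinely independent vertices of the cube. It improves on the angle given by counting by a factor of order $n$.

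## 1 Introduction

When labeled examples are scarce, an approximate idea of a classifier's weights can substitute for some of the missing data. A lexical database may suggest how strongly each word points to a topic, and an analyst may know which votes point to which party. In applications like these the features are binary: a word is present or absent, a vote is for or against. It is natural to ask how accurate such knowledge must be before it lowers the number of examples needed in the worst case.

Several authors have measured the capacity of linear classifiers with constrained weights. Epshteyn and DeJong [1] restrict the normal of a support vector machine (SVM) to a cone. They show, using a lower bound of Erlich et al. [2], that the VC dimension on $\mathbb{R}^n$ falls from $n+1$ to $n$ and no further, while the fat-shattering dimension keeps decreasing as the cone narrows. Legenstein and Maass [3] determine the VC dimension of sign-constrained perceptrons. Mertens and Engel [4] bound it for binary inputs and weights $\pm1$. Tulabandhula and Rudin [5] bound covering numbers and Rademacher complexities under linear, quadratic and conic constraints.

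The insensitivity of the VC dimension found in [1] depends on the freedom to place inputs anywhere. With binary features, a sufficiently narrow cone can bring the VC dimension down to 1. In this work, we find the rate of this decrease for the most favorable orientation. Nothing is gained until the half-angle is of order $1/\sqrt n$. From there on, each halving of the angle removes one dimension, and this description is accurate to an additive constant as long as a fixed fraction of the $n$ dimensions remains. We give an orientation that achieves this rate and prove that no orientation does better.

## 2 Preliminaries

Let $Q=\{0,1\}^n$, whose elements we call vertices. Logarithms are to base 2, norms are Euclidean, and $e_i$ is the $i$-th coordinate vector. We consider classifiers $x\mapsto sign(\omega^Tx+\theta)$ on $Q$, with $sign(0)=1$.

**Definition 1.** *A class $F$ shatters $S\subseteq Q$ if it realizes every labeling of $S$ by $\pm1$. The maximum size of such a set is $VC(F)$.*

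For nontrivial classes, the number of examples needed to reach error $\eta$ with constant confidence, under every input distribution and every target in $F$, is $\Theta(VC(F)/\eta)$ [6,7]. Lower bounds on the VC dimension therefore apply to every learning algorithm.

**Definition 2.** *The dimension $\dim A$ of a nonempty set $A\subseteq Q$ is the dimension of its affine hull $\mathrm{aff}(A)$. A level set of $\omega$ is a nonempty set of the form $\{x\in Q:\omega^Tx=t\}$. We write $\Lambda(\omega)$ for the largest dimension of a level set of $\omega$.*

We use two known facts. The first holds because an affine subspace of dimension $r$ projects bijectively onto some $r$ coordinates.

**Lemma 1 (Odlyzko [8]).** *An affine subspace of dimension $r$ contains at most $2^r$ vertices.*

The second is the case of four groups in Theorem 1.11 of Ferber, Jain and Zhao [9].

**Lemma 2.** *Suppose the columns of a real $L\times r$ matrix $H$ can be partitioned into four groups, each of rank $L$. If $w$ is uniform on $\{0,1\}^r$, then $\Pr[Hw=u]\le(3/8)^L$ for every $u$.*

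## 3 Problem Formulation and Generalization Error

Following [1], a prior consists of a unit vector $v$ and a number $\rho\in[0,1)$. It restricts the normal to the open convex cone

$$K=\{\omega:\omega^Tv>\rho\|\omega\|\}$$

and leaves $\theta$ free. We measure the cone by its *aperture* $\beta=\sqrt{1-\rho^2}\in(0,1]$ and write $F_{v,\beta}$ for the resulting class on $Q$. Two properties of $K$ will be needed:

$$\|\omega-v\|<\beta\ \Rightarrow\ \omega\in K, \tag{1}$$

$$\omega\in K,\ \ \omega^Tz=0,\ \ z\ne0\ \Rightarrow\ |v^Tz|<\beta\|z\|. \tag{2}$$

For (1), expanding the square gives $2\omega^Tv>\|\omega\|^2+\rho^2\ge2\rho\|\omega\|$. Property (2) is Bessel's inequality for the orthogonal vectors $\omega$ and $z$.

We are interested in the best that a prior of a given aperture can do:

$$D_n(\beta)=\min_{\|v\|=1}VC(F_{v,\beta}).$$

This function is nondecreasing in $\beta$. The next lemma turns its evaluation into a geometric problem. It combines local shattering, as in [2], with a standard convexity argument.

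**Lemma 3.** $VC(F_{v,\beta})=1+\max_{\omega\in K}\Lambda(\omega)$.

*Proof.* Suppose that $x^1,\dots,x^m$ are affinely independent and that $\omega^Tx^i+\theta=0$ for all $i$, with $\omega\in K$. Every labeling of these points is interpolated by an affine function. Adding a small positive multiple of that function to $\omega^Tx+\theta$ realizes the labeling and keeps the normal in the open set $K$.

Conversely, suppose that $x^1,\dots,x^m$ are shattered. The set $U=\{(\omega^Tx^i+\theta)_{i\le m}:\omega\in K,\ \theta\in\mathbb{R}\}$ is convex. It meets every open orthant, since a small increase of $\theta$ makes all signs strict. Hence no nonzero $\lambda$ satisfies $\lambda^Tu\ge0$ for all $u\in U$. An affine dependence among the points would supply such a $\lambda$, so they are independent. If $0\notin U$, the separation theorem would also supply one. Thus $0\in U$, and the points lie in a level set of some $\omega\in K$. □

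Since $0\notin K$, the VC dimension is at most $n$. It equals $n$ at every aperture when $v=e_1$, so any gain depends on the orientation. The following example uses rapidly increasing weights.

**Theorem 1.** *If $d\in\{1,\dots,n\}$ and $\beta\le 2^{d-n}/(3\sqrt d)$, then $D_n(\beta)\le d$.*

*Proof.* Put $a_j=0$ for $j<d$ and $a_{d+i}=\sqrt d\,(2^{i+1}-1)$ for $0\le i\le n-d$. Then

$$a_{d+i}-\sum_{j<d+i}a_j=\sqrt d\,(i+1)\ge\sqrt{d+i},\qquad \|a\|^2<\tfrac{16}{3}\,d\,4^{n-d}<\beta^{-2}.$$

Let $v=a/\|a\|$. Suppose that the last nonzero entry of $z\in\{0,\pm1\}^n$ has index $j\ge d$. Then $|a^Tz|\ge\sqrt j\ge\|z\|$, so $|v^Tz|\ge\beta\|z\|$. By (2), no $\omega\in K$ is orthogonal to $z$. Two vertices in a level set of $\omega\in K$ can therefore differ only in their first $d-1$ coordinates. Thus $\Lambda(\omega)\le d-1$, and Lemma 3 applies. □

In particular, for $n\ge2$, aperture $1/(6\sqrt n)$ suffices to improve on the value $n$ found in [1]. The next theorem shows that this threshold has the right order.

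**Theorem 2.** *If $\beta\ge12/\sqrt n$, then $VC(F_{v,\beta})=n$ for every $v$.*

*Proof.* Since $\beta\le1$, we have $n\ge144$. By reflecting and permuting the coordinates of the cube, assume $0\le v_1\le\dots\le v_n$. Let $p=\lfloor n/8\rfloor$, so that $p-1\ge n/9$ and $v_{4p}\le\sqrt{2/n}$.

Set $a_i=\lfloor(p-1)v_i\rfloor$, except that $a_{2j}=a_{2j-1}+1$ for $j\le2p$. Replacing $v_{2j}$ by $v_{2j-1}$ for all $j\le 2p$ moves $v$ by at most the sum of these gaps, which is at most $v_{4p}$. Each entry of $a/(p-1)$ is within $1/(p-1)$ of the modified vector. Hence

$$\Big\|\frac{a}{p-1}-v\Big\|\le\frac{9+\sqrt2}{\sqrt n}<\beta,$$

and $a\in K$ by (1).

Let $z^j=e_{2j}-e_{2j-1}$ for $j\le 2p$, so that $a^Tz^j=1$. Let $B$ be the level set of $a$ through

$$x=\sum_{j\le p}e_{2j-1}+\sum_{p<j\le2p}e_{2j}.$$

We show that every linear functional $\phi$ constant on $B$ is a multiple of $a$. For $j\le p<j'$, the vertex $x+z^j-z^{j'}$ is in $B$. All the numbers $\phi^Tz^j$ are therefore equal, and after subtracting a multiple of $a$ from $\phi$ we may assume that they vanish.

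Now let $i$ be odd or larger than $4p$, so that $0\le a_i\le p-1$. There are two cases. If $x_i=0$, start from $x+e_i$ and subtract $a_i$ of the vectors $z^j$ with $j>p$ whose supports avoid $i$. If $x_i=1$, start from $x-e_i$ and add $a_i$ of the vectors $z^j$ with $j\le p$ whose supports avoid $i$. In both cases the result is in $B$, so $\phi_i=0$. The remaining entries vanish because $\phi^Tz^j=0$. Thus $\dim B=n-1$, and Lemma 3 completes the proof. □

## 4 Narrow Cones

We now show that the rate in Theorem 1 cannot be improved while a fixed fraction of the dimensions remains. Throughout this section,

$$k=\max\Big\{0,\ \log\frac1{\beta\sqrt n}\Big\},\qquad M=\frac{2\sqrt n}{\beta}\ge2,$$

and $a$ is an integer vector nearest to $Mv$. For $\sigma\in\{0,\pm1\}^n$ we have $\|a+\sigma-Mv\|\le\frac32\sqrt n=\frac34\beta M$. Hence, by (1),

$$a+\sigma\in K\quad\text{and}\quad\|a+\sigma\|\le2M\qquad\text{for all }\sigma\in\{0,\pm1\}^n. \tag{3}$$

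If $\|b\|\le2M$ and $x$ is a uniform vertex, then $b^Tx$ has variance at most $M^2$. Chebyshev's inequality gives

$$\Pr\big[\,|b^Tx-\mathbb{E}\,b^Tx|<2M\,\big]\ge\tfrac34. \tag{4}$$

Counting alone yields a first bound.

**Theorem 3.** *For all $v$ and $\beta$,*

$$VC(F_{v,\beta})\ \ge\ n-\log(\sqrt n/\beta)-3\ \ge\ n-k-\log n-3.$$

*Proof.* The interval in (4) contains at most $4M+1\le\frac92M$ integers. So $a$ has a level set $A$ with

$$|A|\ge\frac{2^n}{6M}. \tag{5}$$

By Lemma 1, $\dim A\ge n-\log(12\sqrt n/\beta)$. Now apply (3) and Lemma 3. □

This leaves a gap of $\log n$ dimensions, which is a factor of $n$ in the aperture. We close it in two stages. If the level set $A$ has small dimension, it is dense in its affine hull, and this forces many short linear relations among the entries of $a$. We then perturb $a$ so that each relation changes the level by exactly one. The relations let us move most vertices from $\Omega(n)$ consecutive levels into a single level.

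The first stage is the following lemma. Its first two steps are a variant of the structure theorem of Aaronson and Nguyen [10] for matrices that map many vertices to vertices, and they use a similar greedy selection. The bound $3/4$ in Step 2 also appears in [11].

**Lemma 4.** *Let $0<\delta\le1$ and $n>(32/\delta)^8$. Suppose that $A\subseteq Q$ has dimension $r\ge\delta n$ and that $|A|\ge2^r/n^2$. Then there are at least $\delta n/64$ nonzero differences of points of $A$ with pairwise disjoint supports, each of size at most $64/\delta$.*

*Proof.* Choose $r$ coordinates onto which $\mathrm{aff}(A)$ projects bijectively, and let $w$ denote the projection of $x$. On $A$, every coordinate has the form $x_i=g_i^Tw+c_i$ with $g_i\in\mathbb{R}^r$. The image $\Omega$ of $A$ has density at least $n^{-2}$ in $\{0,1\}^r$. Put $L=\lceil5\log n\rceil$, so that $(3/4)^L<n^{-2}$.

*Step 1: making the $g_i$ sparse.* Select $h_1,h_2,\dots$ from among the $g_i$ for as long as possible. Each selected vector must differ in more than $3L$ entries from every vector in the span of its predecessors.

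Suppose that $L$ vectors are selected, and let $H$ have them as rows. Every nontrivial combination of the rows has more than $3L$ nonzero entries, so $H$ keeps rank $L$ after the deletion of any $3L$ columns. It therefore contains four disjoint sets of columns of rank $L$. Each entry of $Hw$ takes at most two values on $\Omega$. By Lemma 2, the density of $\Omega$ is at most $2^L(3/8)^L<n^{-2}$, a contradiction.

The selection thus stops with fewer than $5\log n$ vectors. Their inner products with $w$ take at most $n^5$ joint values on $\Omega$, so they are all constant on some $\Omega'\subseteq\Omega$ of density at least $n^{-7}$ in $\{0,1\}^r$. By the stopping condition, there are vectors $f_i$ with at most $3L$ nonzero entries, and constants $c_i'$, such that

$$x_i=f_i^Tw+c_i'\qquad\text{for all }w\in\Omega'\text{ and }i\le n. \tag{6}$$

*Step 2: reducing to one variable per coordinate.* Select vectors from among the $f_i$ for as long as possible. Each must have at least two nonzero entries outside the supports of its predecessors.

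As the two corresponding variables range over $\{0,1\}^2$ with all others fixed, $f_i^Tw+c'_i$ takes at least three distinct values. So for uniform $w$, the event $f_i^Tw+c_i'\in\{0,1\}$ has probability at most $3/4$ conditionally on the same events for the predecessors. All of these events hold on $\Omega'$. If $q$ vectors are selected, then $(3/4)^q\ge n^{-7}$, and so $q\le17\log n$.

Let $T$ be the union of their supports. The assumption on $n$ gives

$$|T|\le51L\log n\le8n^{7/8}\le\delta n/4.$$

By the stopping condition, every $f_i$ has at most one nonzero entry outside $T$.

*Step 3: discarding variables that affect many coordinates.* For $j\notin T$, let $C_j=\{i:(f_i)_j\ne0\}$. These are disjoint subsets of $\{1,\dots,n\}$, so at most $\delta n/4$ of them have more than $4/\delta$ elements. Hence the set

$$J=\{j\notin T:|C_j|\le4/\delta\}$$

has at least $\delta n/2$ elements. By (6), if two points of $\Omega'$ differ only on $S\subseteq J$, then the corresponding points of $A$ differ only on $\bigcup_{j\in S}C_j$.

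*Step 4: packing.* Let $J'\subseteq J$ have at least $\delta n/4$ elements. From each $w\in\Omega'$, flipping exactly eight entries in $J'$ produces

$$\binom{|J'|}{8}\ge(\delta n/32)^8>n^7$$

points. Since $\Omega'$ has density at least $n^{-7}$, these sets of points cannot be pairwise disjoint. So two distinct points of $\Omega'$ differ only on a set $S\subseteq J'$ with $|S|\le16$.

Start with $J'=J$, find such a pair, remove $S$ from $J'$, and repeat. This can be done at least $\delta n/64$ times. By Step 3, the corresponding differences of points of $A$ have disjoint supports of size at most $64/\delta$. □

The second stage converts short differences into dimension.

**Lemma 5.** *Let $b\in\mathbb{Z}^n$ with $\|b\|\le2M$. Suppose that $z^1,\dots,z^m\in\{0,\pm1\}^n$ have disjoint supports of size at most $\ell$, that $b^Tz^j=1$ for all $j$, and that $2^{\ell+5}\le m\le M$. Then*

$$\Lambda(b)\ge n-\log(M/m)-2\ell-7.$$

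*Proof.* Let $s=\lfloor m/2^{\ell+1}\rfloor$, so that $16\le s\le M$ and $s\ge m/2^{\ell+2}$. Call an index $j$ *addable* at a vertex $x$ if $x+z^j\in Q$, *removable* if $x-z^j\in Q$, and *active* if it is one or the other. No index is both. Call $x$ *good* if it has at least $s$ addable and at least $s$ removable indices.

For a uniform vertex, the number of addable indices is a sum of independent indicators with mean $\mu\ge2s$. By Chebyshev's inequality, it is less than $s$ with probability at most $4/\mu\le1/8$. The same holds for removable indices. Hence at least half of all vertices are good and satisfy the event in (4).

The integers in the interval of (4) can be covered by at most $4M/s$ blocks of $2s-1$ consecutive integers. So there is an integer $t$ for which the set $G$ of good vertices with $|b^Tx-t|<s$ satisfies

$$|G|\ge\frac{2^ns}{8M}. \tag{7}$$

Let $B=\{y\in Q:b^Ty=t\}$, and let $V$ be the linear span of the differences of its points. Place $j$ and $j'$ in the same *class* if $z^j-z^{j'}\in V$.

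Take $x\in G$. By adding or subtracting $|b^Tx-t|<s$ of the vectors $z^j$, we reach a vertex $y\in B$. The active indices at $y$ are the same as at $x$. At least one of them is addable at $y$, and at least one is removable. Whenever $j$ is addable and $j'$ is removable at $y$, we have $y+z^j-z^{j'}\in B$, so $j$ and $j'$ are in the same class. It follows that all indices active at $x$ lie in one class, which has at least $2s$ members. For any $j$ in that class,

$$x\in\mathrm{aff}(B)+\mathbb{R}z^j.$$

The affine subspace on the right has dimension at most $\dim B+1$ and depends only on the class. At most $m/(2s)$ classes have $2s$ or more members. By Lemma 1,

$$|G|\le\frac{m}{2s}\,2^{\dim B+1}. \tag{8}$$

Combining (7) and (8) gives $2^{\dim B}\ge 2^ns^2/(8Mm)\ge2^{n-2\ell-7}\,m/M$. □

We can now prove the main result. Its constants have not been optimized.

**Theorem 4.** *For every $n$ and every aperture $\beta$ with $k<n$,*

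$$n-k-\frac{300\,n}{n-k}\ \le\ D_n(\beta)\ \le\ n-k+3.$$

*In particular, if $\varepsilon>0$ and $\beta\ge2^{-(1-\varepsilon)n}$, then $|D_n(\beta)-(n-k)|\le300/\varepsilon$.*

*Proof.* If $k\le3$, the upper bound follows from $D_n(\beta)\le n$. Otherwise, apply Theorem 1 with $d=\lceil n-k+2\rceil$.

For the lower bound, monotonicity lets us assume $\beta\le1/\sqrt n$. Then $M=2^{k+1}n$. Fix $v$ and put $\tau=(n-k)/n$. If $\log n\le200/\tau$, the claim follows from Theorem 3. So assume $n>2^{200/\tau}$, which implies

$$n>(64/\tau)^8,\qquad \log(12n)\le\tau n/2,\qquad \tau n/128\ge2^{128/\tau+5}. \tag{9}$$

By (5), the rounded vector $a$ has a level set $A$ with $|A|\ge2^{n-k}/(12n)$. Let $r=\dim A$. If $r\ge n-k$, we are done by Lemma 3. Otherwise $|A|\ge2^r/n^2$, while Lemma 1 and (9) give $r\ge\tau n/2$.

Lemma 4, with $\delta=\tau/2$, now provides $m\ge\tau n/128$ nonzero vectors $z^j\in\{0,\pm1\}^n$ with disjoint supports of size at most $\ell=128/\tau$. They are differences of points of $A$, so $a^Tz^j=0$.

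For each $j$, choose one index $i$ in the support of $z^j$ and set $\sigma_i=z^j_i$. Set all other entries of $\sigma$ to zero, and let $b=a+\sigma$. Then $b^Tz^j=1$ for all $j$. By (3), $b\in K$ and $\|b\|\le2M$. By (9), $2^{\ell+5}\le m\le n\le M$. Lemmas 3 and 5 give

$$VC(F_{v,\beta})\ \ge\ 1+n-\Big(k+8+\log\frac1\tau\Big)-\frac{256}{\tau}-7\ \ge\ n-k-\frac{300}{\tau}.$$

The last assertion of the theorem follows because its hypothesis gives $k\le(1-\varepsilon)n$. □

Through Lemma 3, this result also says how well an arbitrary direction can be approximated by normals of hyperplanes through many independent vertices.

**Corollary 1.** *Fix $\varepsilon>0$, and let $d$ be an integer with $\max\{2,\varepsilon n\}\le d\le n$. Let $\beta^*$ be the infimum of the apertures at which every cone contains the normal of a hyperplane through $d$ affinely independent vertices. Then $\beta^*=\Theta(2^{d-n}/\sqrt n)$, with constants depending only on $\varepsilon$.*

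*Proof.* By Lemma 3, the condition on the aperture is $D_n(\beta)\ge d$. Theorem 1, applied to $d-1$, gives the lower bound on $\beta^*$. If $n-d\ge300/\varepsilon$, the upper bound follows from Theorem 4 with $k=n-d-300/\varepsilon$. Otherwise take $\beta=\min\{1,12/\sqrt n\}$. Then $D_n(\beta)=n$, either by Theorem 2 or because a cone of aperture 1 contains some $\pm e_i$. □

These lower bounds extend to any prior that contains the cone, such as an outer approximation by linear constraints. They show that a substantial distribution-free gain requires extremely precise knowledge. Halving the VC dimension takes an aperture of order $2^{-n/2}/\sqrt n$, even for the best orientation.

At moderate $n$, Theorem 3 gives better numbers than Theorem 4. The text experiments of [1] use 300 binary features and $\rho=0.99$. On $\{0,1\}^{300}$, such a cone leaves a VC dimension of at least 291 for every orientation, compared with 301 for unconstrained hyperplanes. This worst-case statement is consistent with the gains observed there on particular distributions.

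## 5 Conclusions

On binary features, the VC dimension does respond to stronger rotational priors. For apertures $\beta\ge2^{-(1-\varepsilon)n}$, we determined the largest possible response up to an additive constant depending on $\varepsilon$. The response is only logarithmic in the aperture, so the case made in [1] for a margin-based analysis carries over to binary inputs.

Some restriction on the aperture is necessary for the formula $n-k$ to have bounded error. At $\beta=2^{1-n}/3$, Theorem 1 gives $D_n(\beta)=1$, whereas $n-k=\frac12\log n-O(1)$. We have not determined whether the aperture $2^{d-n}/\sqrt d$ of Theorem 1 is optimal up to a constant factor when $d=o(n)$. In that range, Theorems 1 and 3 still determine $D_n(\beta)$ to within $\log n+O(1)$.

Related work includes the results of Goldberg [12] and De et al. [13], who show that a large set of vertices very close to a hyperplane lies, entirely or mostly, on another hyperplane. Their aim is to recover a threshold function from its Chow parameters, and they count the vertices on the new hyperplane. The quantity relevant here is the dimension that those vertices span, for which counting a single level set loses a factor of order $n$ in the angle.
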